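# Streaming Submodular Function Maximization under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions are a standard tool for summarizing data streams. With small memory, the best approximation ratio is $1/2$ in adversarial order and, in expectation, $1-1/\mathrm e$ on iid data. Real streams lie in between, because their source changes from time to time. We determine the price of this concept drift. If the stream consists of $r$ iid regimes with unknown distributions and change points, then the best ratio is $\frac12+\frac{1+o(1)}{8r}$. For high-probability guarantees, our upper and lower bounds differ by less than $0.002$ for every $r$. If the summary size $K$ only has to be met on average, they coincide at $r+1-\sqrt{r(r+1)}$. Our algorithm, DriftSieves, is deterministic and makes one pass. For fixed $r$ and accuracy, it stores $O(K)$ items and makes $O(1)$ queries per item. Bounded gradual drift inside the regimes increases its memory but does not change the ratio.

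## 1 Introduction

Data summarization asks for a few items that represent a large collection, which is often a stream that can be read only once. Formally, we are given a ground set $V$ and a function $f\colon 2^V\to\mathbb R_+$ with $f(\emptyset)=0$, and we want to approximate
$$OPT=\max_{S\subseteq V,\ |S|\le K}f(S).$$
Write $\Delta_f(e|S)=f(S\cup\{e\})-f(S)$. We assume that $f$ is monotone and submodular, that is, $\Delta_f(e|A)\ge\Delta_f(e|B)\ge0$ whenever $A\subseteq B$.

Table 1 lists what is possible in one pass. Buschjäger et al. (2020) argued that the worst-case ratio $1/2$ is too pessimistic for real data. They proposed ThreeSieves, which aims at a better ratio with high probability, using $O(K)$ memory and $O(1)$ queries per item. Their analysis assumes iid data and leaves concept drift to an external detector. Their experiments include drifting video and news streams, and they observe that performance seems to depend on the type of drift.

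This raises the question of how much of the benefit of random data survives drift. Restarting at each change point does not answer it. One summary has to represent all regimes, and the value of an early item may become visible only after the source has changed.

Our answer involves two sequences. Let $p_0=0$, and let $p_j$ be the positive solution of $p_j-1/p_j=p_{j-1}+2$. Put
$$\rho_r=\frac12+\frac1{4p_r+2},\qquad \beta_r=r+1-\sqrt{r(r+1)}.\tag{1}$$
Both are $\frac12+\frac1{8r}-O\big(\frac{\log r}{r^2}\big)$, and $\beta_r-\rho_r<0.002$ for all $r$ (Appendix B). For sufficiently large $K$ we prove three results.

- On streams with $r$ regimes, DriftSieves attains $\rho_r-\varepsilon$ with failure probability exponentially small in $K$. If the size bound only has to hold on average, it attains $\beta_r-\varepsilon$. It needs neither the stream length $n$ nor the change points.
- No algorithm that stores $o(n/K^2)$ items attains $\beta_r+\varepsilon$ with high probability, even if it knows the change points. For $r\ge2$, none attains $\beta_{r-1}+\varepsilon$ in expectation. Hence the term $\frac1{8r}$ is tight for both kinds of guarantee.
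- Gradual drift costs memory instead of quality. If arrival rates vary by a factor $\Lambda$ within a regime, the same ratios hold with memory $O(\Lambda^2K)$. A polynomial dependence on $\Lambda$ is necessary.

Section 2 reviews earlier work, Section 3 develops the algorithm, and Section 4 proves the impossibility results. Section 5 states what remains open.

**Table 1.** One-pass algorithms, with $\varepsilon$ omitted from the ratios. Constants may depend on $\varepsilon$ and $r$.

| Algorithm | Stream | Ratio | Memory | Upper bound |
|---|---|---|---|---|
| SieveStreaming++ | adversarial | $1/2$ | $O(K)$ | $1/2$ |
| Liu et al. (2021) | random order | $1-1/\mathrm e$ in expectation | $O(K)$ | $1-1/\mathrm e$ |
| DriftSieves | $r$ regimes | $\rho_r$ with high probability | $O(K)$ | $\beta_r$ |
| DriftSieves, average size | $r$ regimes | $\beta_r$ with high probability | $O(K)$ | $\beta_r$ |

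## 2 Related Work

Greedy (Nemhauser et al., 1978) has ratio $1-1/\mathrm e$ but reads the data $K$ times. SieveStreaming (Badanidiyuru et al., 2014) obtains $1/2-\varepsilon$ in one pass by trying many thresholds, and SieveStreaming++ (Kazemi et al., 2019) does so with $O(K/\varepsilon)$ items. The algorithm of Chakrabarti and Kale (2014) maintains a $1/4$-approximation for every prefix of the stream, with $O(K)$ items and $O(1)$ queries per item. We use it to estimate $OPT$.

For random order, Salsa (Norouzi-Fard et al., 2018) was the first to exceed $1/2$. Agrawal et al. (2019) reached $1-1/\mathrm e-\varepsilon$ in expectation. Liu et al. (2021) reduced the memory to $O(K/\varepsilon)$ and proved the ratio optimal, and Abdi et al. (2026) attain it for large $K$ with irrevocable decisions. Garg et al. (2020) allow adversarial items to be injected into a random stream, but their benchmark excludes those items. None of these guarantees covers a change of source. To our knowledge, $1/2-\varepsilon$ was the best one-pass guarantee for every $r\ge2$.

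For adversarial order, Huang et al. (2022) proved the upper bound $2-\sqrt2$, and Feldman et al. (2020) improved it to $1/2$. The latter also study players who each see one part of the input in full. There, two players can attain $2/3$, which is impossible for two regimes of a stream. The constant $2-\sqrt2=\rho_1=\beta_1$ is also the threshold for consistent maximization with polynomially many queries (Fu et al., 2026). Our subject is the range $r\ge2$.

We reuse several ideas:

- Local search with an auxiliary potential comes from Filmus and Ward (2014). Buchbinder and Feldman (2024) define such a potential on a solution split into parts, and Hajiaghayi et al. (2026) use related potentials over several passes.
- A test that has rarely fired will rarely fire again. This principle underlies sample-and-prune (Kumar et al., 2013) and the Rule of Three in ThreeSieves.
- Our hard instance hides good items until a late item reveals them, as in Huang et al. (2022). Its decoys overlap with the good items of all later regimes, as in Feldman et al. (2020).

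## 3 The Drift Sieves Algorithm

An **$(r,\Lambda)$-stream** is generated as follows. An adversary chooses $f$ and partitions $V$ into regimes $V_1,\dots,V_r$, some of which may be empty. Each $e\in V_i$ receives an independent time stamp in $[i-1,i]$. Its density may depend on $e$, but varies by at most a factor $\Lambda\ge1$ over this interval. Items arrive in the order of their time stamps. The algorithm knows $r$ and $\Lambda$, and sees neither time stamps nor regime boundaries.

A concatenation of $r$ iid streams of arbitrary lengths is an $(r,1)$-stream once we condition on the items of each regime. Here repeated draws count as distinct copies. Larger values of $\Lambda$ allow topics to become more or less frequent within a regime.

The idea of the algorithm is to replace the optimal items that it has discarded, one regime at a time, by items that it has stored. For this, almost all discarded items of a regime must have failed the *same* test. We therefore use a test that can change only a bounded number of times, and we keep all of its versions. One of them will fit the regime, although we never find out which. To gain over $1/2$, the test measures marginal gains against a mixture of small and large stored sets.

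**Parameters.** Fix $\varepsilon,\alpha\in(0,1)$ and set
$$D=\lceil(8r+6)/\varepsilon\rceil,\qquad\gamma=1/D,\qquad q=\lceil\gamma K\rceil,\qquad J=3rD^3+1.$$
We assume $K\ge D$, so that $q\le2\gamma K$. For now, we also assume that we know a value $v$ with $0<OPT\le v\le2\,OPT$. Appendix A fixes a buffer size $B=O(\Lambda^2K)$ and a small number $\eta>0$.

There are $r$ levels. Level $i$ has parameters $L_i$, $a_i$ and $b_i=(1-a_i)/L_i$, taken from one of two schedules:
$$\text{strict: }\ L_i=p_{r+1-i}-1,\ \ a_i=\frac{L_i^2-2}{L_i^2+L_i-2};\qquad\text{average: }\ L_i=r+2-i,\ \ a_i=\frac{L_i-2}{L_i-1}.$$
In both, $\sqrt2\le L_i\le3r$ and $0\le a_i\le1$.

**Sieves.** A sieve has a level $i$, a base set $A$ and a size $d\in\{1,\dots,D\}$. We omit the index $i$ when it is clear. Let $m=\lceil Ld\rceil$. Let $X$ be uniform on $[0,d]$ with probability $a$, and uniform on $[0,Ld]$ otherwise.

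A *version* of the sieve has fixed blocks $Z_1,\dots,Z_m$ of at most $q$ items each, a growing candidate block $Y$, and a buffer. Write $Z_I=\bigcup_{l\in I}Z_l$. For a set $F$ and $j\in\{0,\dots,m\}$, let
$$\varphi_F(j)=\mathbb E\,f(A\cup Z_I\cup F),$$
where $I$ is a uniformly random $j$-subset of $\{1,\dots,m\}$. Interpolate linearly between integers. By monotonicity and submodularity, $\varphi_F$ is nondecreasing and concave on $[0,m]$. With $u=\varphi_\emptyset$, define
$$g(Y)=\mathbb E\big[\varphi_Y(\lfloor X\rfloor)-u(\lfloor X\rfloor)\big],\qquad \tau=\mathbb E\,u'(X).$$
The function $g$ is monotone and submodular, and integration gives
$$d\tau=a\,u(d)+b\,u(Ld)-(a+b)f(A).\tag{2}$$
An item $e$ *passes the test* of the version if
$$\Delta_g(e|Y)\ge(\tau+\gamma^2v)/q.\tag{3}$$
When $Y$ reaches $q$ items, we open the next version. Its blocks are obtained by replacing one $Z_l$ with $Y$, where $l$ is chosen to maximize the resulting potential
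$$\Phi=\sum_{j=1}^m\frac{\Pr[\lfloor X\rfloor=j-1]}{j}\,\big(u(j)-u(0)\big).$$

Each version opens with an empty candidate block and an empty buffer. The first version of a sieve also has empty blocks. Whenever a version opens at a level $i<r$, it starts one sieve of level $i+1$ for every base $A\cup Z_I$ with $|I|=d$ and every size in $\{1,\dots,D\}$. New versions and sieves begin with the next item.

**Algorithm 1: DriftSieves**

```
H ← ∅
start a level-1 sieve with base ∅ for each size d = 1,…,D
for each arriving item e:
    if Δ_f(e|H) > v/q and |H| < q:  add e to H
    for each version of each sieve whose test (3) e passes:
        if |Y| < q:
            add e to Y
            if |Y| = q and the sieve has fewer than J versions:
                open the next version
        else if the buffer holds fewer than B items:
            add e to the buffer
return the best set of at most K stored items
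```

A *lottery* is a probability distribution over sets of stored items with expected size at most $K$. Its value is the expected value of $f$. With the average schedule, the last line returns the best lottery.

**Theorem 1.** *Let $K\ge D$. On every $(r,\Lambda)$-stream, DriftSieves satisfies the following.*

- *With the strict schedule, it returns a set of at most $K$ items whose value is at least $(\rho_r-\varepsilon)OPT$ with probability at least $1-\alpha^K$.*
- *With the average schedule, it returns a lottery whose value is at least $(\beta_r-\varepsilon)OPT$ with probability at least $1-\alpha^K$.*
- *It makes one pass, stores $O(\Lambda^2K)$ items and makes $O(1)$ queries per item during the pass. The constants depend only on $r,\varepsilon,\alpha$.*

*Proof.* The number of versions is bounded in terms of $r$ and $D$. Each version stores at most $q+B$ new items, and $g$, $\tau$ and $\Phi$ can be evaluated with $O(2^m)$ queries. This proves the last claim.

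Fix an optimal set $O$, and let $P$ be the set of items stored at the end. Call $e\in V_i$ *early* if its time stamp is at most $i-1+\eta$. A version *covers* regime $i$ if it was opened by time $i$, and every item of $V_i\setminus P$ that is not early fails its test, evaluated with the final $Y$. Appendix A proves that, with probability at least $1-\alpha^K$:

- **(a)** at most $\gamma^2K$ items of $O$ are early;
- **(b)** for every $i$, each level-$i$ sieve that exists at time $i-1$ has a version covering regime $i$.

Fix a run with these properties. Let $O_i$ consist of the items of $(O\cap V_i)\setminus P$ that are not early, and put
$$F_0=H\cup(O\cap P)\cup O_1\cup\dots\cup O_r.$$
The set $H$ never reaches $q$ items, since its value would then exceed $v\ge OPT$. Hence every item satisfies $\Delta_f(e|H)\le v/q$. By (a), the early items of $O$ add at most $\gamma v$ to $f(F_0)$. Reserving another $\gamma v$ for the estimation of $v$, we have
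$$f(F_0)\ge OPT-2\gamma v.\tag{4}$$

*Exchanging one regime.* Given sizes $d_1,\dots,d_r$, we follow a path of sieves starting from $A_0=\emptyset$. At level $i$, take the sieve with base $A_{i-1}$ and size $d_i$ that was started by the previously chosen version, or at time $0$ if $i=1$. It exists at time $i-1$, so by (b) we can choose a version that covers regime $i$. Let $Y_i$ be its final candidate block. Set
$$F_i=(F_{i-1}\setminus O_i)\cup Y_i,\qquad A_i=A_{i-1}\cup Z_I,$$
where the $d_i$-subset $I$ is specified below. Then $S=A_r\cup F_r$ is stored, and
$$|F_r|\le K-\sum_i|O_i|+(r+1)q.\tag{5}$$

For every $Q\supseteq A_{i-1}$, monotonicity and submodularity give
$$f(A_{i-1}\cup F_{i-1})\le f(Q\cup F_i)+\sum_{e\in O_i}\Delta_f(e|Q\cup Y_i).$$
Let $Q$ be the union of $A_{i-1}$ and $\lfloor X\rfloor$ random blocks, and take expectations. Every item of $O_i$ fails (3), and $|O_i|/q\le1/\gamma$. Therefore
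$$f(A_{i-1}\cup F_{i-1})\le\mathbb E\,\varphi_{F_i}(X)+\frac{|O_i|}{q}\,\tau+\gamma v.\tag{6}$$

*The strict schedule.* Take $d_i=\max\{1,\lceil|O_i|/q\rceil\}\le D$. Here $b=1/(L^2+L-2)$ and $a=1-bL$. Since $\mathbb EX=d(a+bL^2)/2$, we get $\mathbb EX+bLd=(1+b)d$. Using $u\le\varphi_{F_i}$ and Jensen's inequality,
$$\mathbb E\,\varphi_{F_i}(X)+b\,u(Ld)\le(1+b)\,\varphi_{F_i}(d).$$
Together with (2) and (6), this yields
$$f(A_{i-1}\cup F_{i-1})\le(1+b)\varphi_{F_i}(d)+a\,u(d)-(a+b)f(A_{i-1})+\gamma v.$$
The right side is an average over $d$-subsets $I$. Choose an $I$ that attains at least the average. With $N_i=f(A_i\cup F_i)-f(A_i)$, we obtain
$$N_{i-1}\le(1+b)N_i+(1+a+b)\big(f(A_i)-f(A_{i-1})\big)+\gamma v.\tag{7}$$

Let $C_j=(2p_j+1)/(p_j+1)$, so that $C_r=1/\rho_r$. For $j=r+1-i$ and $p=p_j=L+1$, the definitions give
$$1+a+b=C_j,\qquad 1+b=\frac{p^2-p-1}{(p-2)(p+1)},\qquad C_{j-1}=\frac{(2p+1)(p-2)}{p^2-p-1}.$$
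In particular, $(1+b)C_{j-1}=C_j$. Starting from $C_0=1$, downward induction on $i$ with (7) shows
$$N_i\le C_{r-i}\big(f(S)-f(A_i)+(r-i)\gamma v\big).\tag{8}$$
For $i=0$, this and (4) give $f(S)\ge(\rho_r-(2r+4)\gamma)OPT$.

By (5), $|A_r|+|F_r|\le K+(2r+1)q$. Repeatedly deleting an item of least marginal value leaves at most $K$ items, and retains at least a fraction $K/(K+(2r+1)q)\ge1-(4r+2)\gamma$ of $f(S)$. The total loss in the ratio is at most $(6r+6)\gamma\le\varepsilon$.

*The average schedule.* Let $\theta=\sqrt{r/(r+1)}$, so that $\beta_r=1/(1+\theta)$. Take $d_i=\max\{1,\lceil\theta|O_i|/q\rceil\}$, and choose each $I$ uniformly at random. Let $W_i$ be the union of $A_{i-1}$ and all $L_id_i$ blocks of the version chosen at level $i$. Now $\mathbb EX=d$, so (2), (6) and Jensen's inequality give
$$\mathbb Ef(A_{i-1}\cup F_{i-1})\le\mathbb Ef(A_i\cup F_i)+\frac1\theta\,\mathbb E\big[a_if(A_i)+b_if(W_i)-(a_i+b_i)f(A_{i-1})\big]+\gamma v.$$
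The schedule satisfies $a_i+b_i=a_{i-1}$, where $a_0:=\theta^2$ and $a_r=0$. Summing over $i$ cancels all terms $f(A_i)$ and leaves
$$f(F_0)\le\mathbb Ef(S)+\frac1\theta\sum_ib_i\,\mathbb Ef(W_i)+r\gamma v.$$
Select $S$ with probability $\beta_r$ and $W_i$ with probability $\beta_rb_i/\theta$. These probabilities sum to one because $\sum_ib_i=\theta^2$. By (4), the expected value is at least $(\beta_r-(2r+4)\gamma)OPT$.

We have $|W_i|\le q(d_1+\dots+d_{i-1}+L_id_i)$ and $b_iL_i+\sum_{l>i}b_l=(1-a_i)+a_i=1$. Hence $\sum_ib_i|W_i|\le q\sum_id_i$. By (5), the expected size is at most
$$\beta_r\Big(|F_r|+\big(1+\tfrac1\theta\big)q\sum_id_i\Big)\le|F_r|+\frac q\theta\sum_id_i\le K+(3r+1)q.$$
Keep each selected item independently with probability $K/(K+(3r+1)q)\ge1-(6r+2)\gamma$. This is a lottery, and by submodularity it retains at least that fraction of the value. The total loss is at most $(8r+6)\gamma\le\varepsilon$. ∎

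**Estimating $v$ on the fly.** Run the algorithm of Chakrabarti and Kale in parallel, and let $\mu$ be its largest value so far. After each item, keep a copy of DriftSieves for every power of two in $[\mu,4\mu/\gamma]$. A new copy stores the current item and begins with the next one. There are $O(\log D)$ copies at any time.

The copy with $v\in[OPT,2\,OPT)$ is eventually started and never removed. Before the item that starts it, $\mu<\gamma v/4$. The optimal items that this copy misses therefore have total value below $\gamma v$, which is the amount reserved in (4). Conditioned on the history up to its start, the remaining time stamps are independent, and their densities still vary by at most a factor $\Lambda$. After rescaling time, the remaining items form an $(r,\Lambda)$-stream, and the proof applies to the remaining part of $O$. So Theorem 1 holds without knowledge of $v$.

**Polynomial time.** The last line of Algorithm 1 is an exhaustive search, which can be avoided. For each possible $A_r$ with at most $K+(2r+1)q$ items, extend it by Greedy on $P$ up to that size. Then delete items as above, and return the best result.

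For the path in the proof, the extended set $S$ satisfies $f(S)-f(A_r)\ge(1-1/\mathrm e)N_r$. This is the base case of (8) with $C_0=\mathrm e/(\mathrm e-1)$. We therefore start the recursion for the strict schedule at $p_0=1/(\mathrm e-2)$. Formula (1) then gives a polynomial-time ratio $\rho_r'$, which is again $\frac12+\frac1{8r}-O\big(\frac{\log r}{r^2}\big)$.

**Table 2.** The ratios for few regimes, rounded.

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho'_r$ (polynomial time) | 0.5600 | 0.5395 | 0.5295 | 0.5237 |
| $\rho_r$ | 0.5858 | 0.5487 | 0.5344 | 0.5266 |
| $\beta_r$ (upper bound) | 0.5858 | 0.5505 | 0.5359 | 0.5279 |

## 4 Limits of Summarization under Drift

We use the oracle model of Liu et al. (2021). An algorithm holds at most $M\ge1$ items, including the current one, and cannot recover discarded items. It learns about items only by evaluating $f$ on sets of held items, of any size. Randomness, computation and all other storage are unrestricted. It may know the change points and the distributions, and it may return a lottery.

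**Theorem 2.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$, and let $K$ be sufficiently large. Let $n$ be a multiple of $r$, and let $M\le\varepsilon n/(768r^2K^2)$.*

- *There is a stream of $n$ items in $r$ iid regimes on which every algorithm obtains less than $(\beta_r+\varepsilon)OPT$ with probability at least $\varepsilon/64$.*
- *There is a stream of $n+1$ items in $r+1$ iid regimes on which this happens with probability at least $1-\varepsilon/64$.*

*Proof.* Let $c=\sqrt{r(r+1)}$, $k=\lfloor2(K-1)/c^2\rfloor$ and $k_i=(r+1-i)k$. Then $\sum_ik_i\le K-1$, and $2K/k\to c^2$ as $K\to\infty$.

*The function.* Let $E_1,\dots,E_r$ be independent, where $k_iE_i$ is geometric on $\{1,2,\dots\}$ with success probability $1/k_i$. Thus $\mathbb EE_i=1$ and $\mathbb EE_i^2=2-1/k_i$. Writing $w_+=\max\{w,0\}$, define for real $w$
$$T_{r+1}(w)=w_+^2,\qquad T_i(w)=\mathbb E\,T_{i+1}(w+E_i),\qquad U_i=T_i-T_{i+1}.$$
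We have
$$U_i(w)=\mathbb E\int_0^{E_i}2\,(w+t+E_{i+1}+\dots+E_r)_+\,dt,$$
so $U_i$ is nonnegative, nondecreasing and convex. Dropping the positive part gives
$$U_i(w)\ge2(w+r+1-i)-1/k_i.\tag{9}$$
Conditioning on whether $k_iE_i=1$, and using that the geometric distribution is memoryless, gives
$$T_i(w)-T_i(w-1/k_i)=U_i(w)/k_i.\tag{10}$$

Each regime has *decoys* and *good* items, and there is a further type of item called a *key*. Suppose $S$ contains $x_i$ decoys and $y_i$ good items of regime $i$. Put $w_i=c-\sum_{j\le i}x_j/k_j$ and
$$f(S)=T_1(c)-\sum_{i=1}^r(1-y_i/k_i)_+\,U_i(w_i)-\mathbf 1[S\text{ has no key}]\;T_{r+1}(w_r).$$
Then $f(\emptyset)=0$. Each subtracted term is a product $h_1h_2$ of nonnegative, nonincreasing, supermodular set functions. Adding $e\notin S$ decreases such a product by
$$\big(h_1(S)-h_1(S\cup\{e\})\big)h_2(S)+h_1(S\cup\{e\})\big(h_2(S)-h_2(S\cup\{e\})\big).$$
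This amount is nonnegative and nonincreasing in $S$. Hence $f$ is monotone and submodular. It has three further properties.

(i) A key together with $k_i$ good items of each regime is feasible. Its value is
$$T_1(c)=(c+r)^2+r-\sum_i1/k_i\ \ge\ 2c^2+2rc-r/k.$$

(ii) If $S$ has no good item, then (9) gives
$$f(S)\le T_1(c)-\sum_iU_i(w_i)\le c^2+2\sum_j\frac{(r+1-j)x_j}{k_j}\le c^2+\frac{2|S|}k.$$
Each good item of regime $r$ adds at most $U_r(c)/k\le(2c+2)/k$.

(iii) If $S$ consists of decoys of regimes $1,\dots,i$, then
$$f(S)=T_1(c)-\sum_{l<i}U_l(w_l)-T_i(w_i).$$
By (10), a decoy and a good item of regime $i$ have the same marginal gain on $S$.

*The stream.* Each regime has $N=n/r$ independent items, made distinct by random labels. An item of regime $i$ is good with probability $2k_i/N$. An item of regime $r$ is a key with probability $1/N$. All other items are decoys. Let $\xi=\varepsilon/4$. Call the last $\lceil\xi N\rceil$ positions the *tail* and the others the *head*. The bound on $M$ implies $\xi N\ge1$ and $N\ge4K$.

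With probability at least $(1-1/N)^N(1-\mathrm e^{-\xi})\ge\xi/8$, the tail contains a key and the head contains none. By Chebyshev's inequality, for large $K$ the following fails with probability at most $\xi/32$: every regime $i$ contains at least $k_i$ good items, and the tail contains at most $5\xi k$.

*What the algorithm sees.* Fix its random bits and consider a reference run in which all items are decoys. Let $P_t$ be the set of positions held at step $t$ of this run. These sets do not depend on the actual stream. Call the actual stream *revealing* if one of the following holds:

- for some $t$, position $t$ and another position of $P_t$ are both good;
- $P_t$ contains a good position, where $t$ ends the head or one of the first $r-1$ regimes.

By a union bound, this has probability at most
$$rNM(2K/N)^2+rM(2K/N)\le6rMK^2/N\le\xi/32.$$

Suppose the stream is not revealing and its head has no key. Discarded items never return. So during the head, each $P_t$ contains at most one good item, and that item belongs to the current regime. By (iii) and induction on $t$, every query has the same answer as in the reference run. The two runs therefore coincide during the head, and the algorithm holds no good item at its end.

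All these conditions hold together with probability at least $\xi/8-\xi/16=\varepsilon/64$. In that case, (i) and (ii) bound the ratio of every lottery by
$$\frac{c^2+2K/k+10\xi(c+1)}{2c^2+2rc-r/k}.$$
As $K\to\infty$, this tends to a value of at most $\frac c{c+r}+\frac{5\xi}c<\beta_r+\varepsilon$. This proves the first claim.

For the second claim, generate no keys in regime $r$, and append a regime consisting of one key. This key is now the tail. The same argument applies, and only the two events of probability at most $\xi/32$ must be excluded. ∎

Thus a single change point lowers the best expected ratio from $1-1/\mathrm e$ to at most $2-\sqrt2$. The case $r=1$ also shows that the guarantee stated for ThreeSieves, ratio $(1-\varepsilon)(1-1/\mathrm e)$ with probability $(1-\alpha)^K$, cannot hold on all finite iid streams for small $\varepsilon$ and $\alpha$.

**Corollary 3.** *Fix $\varepsilon\in(0,1/4)$ and let $K$ be sufficiently large. An algorithm that attains ratio $1/2+2\varepsilon$ with probability greater than $2\varepsilon$ on every $(1,\Lambda)$-stream holds $\Omega_\varepsilon(\Lambda/K^2)$ items.*

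*Proof.* Take the second stream of Theorem 2 with $r=\lceil1/\varepsilon\rceil$ and $N=\lfloor\varepsilon\Lambda/(2r^2)\rfloor$. We may assume $N\ge1$. Divide $[0,1]$ into $r+1$ equal intervals. Give the items of regime $i$ a density that is $\Lambda$ times larger on the $i$-th interval than elsewhere. Conditioned on the items, this is a $(1,\Lambda)$-stream.

Some item leaves its interval with probability at most $(rN+1)r/\Lambda\le\varepsilon$. Conditioned on no item doing so, the stream is distributed as in Theorem 2. Since $\beta_r\le1/2+\varepsilon$, the algorithm must violate the bound on $M$ in that theorem. ∎

## 5 Conclusion

Some of the benefit of random data survives any fixed number of changes of the source. With $r$ regimes, the best one-pass ratio exceeds the worst-case ratio $1/2$ by $(1+o(1))/(8r)$. This is attainable in polynomial time and without a drift detector. For summaries of average size $K$, the best high-probability ratio is exactly $r+1-\sqrt{r(r+1)}$.

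Two questions remain open. For a strict size bound and $r\ge2$, we have not closed the gap of less than $0.002$ between $\rho_r$ and $\beta_r$. Moreover, the constants of DriftSieves are exponential in a polynomial of $r/\varepsilon$, so it is not a practical replacement for ThreeSieves. We do not know whether memory $K\cdot\mathrm{poly}(r/\varepsilon)$ suffices.

## Appendix

### A. Proof of properties (a) and (b)

**Lemma 4.** *If $v\ge OPT$, then in any arrival order a sieve fills at most $J-1$ candidate blocks. In particular, its newest version always has $|Y|<q$, and the sieve makes at most $Jq$ insertions into candidate blocks.*

*Proof.* A full candidate block satisfies $g(Y)\ge\tau+\gamma^2v$ by (3). Replace a uniformly random block by $Y$. A random $j$-subset of the blocks contains the replaced one with probability $j/m$. In that case its other members form a uniform $(j-1)$-subset of the old blocks. Otherwise it is a uniform $j$-subset of them. So $u(j)$ changes in expectation by $\frac jm(\varphi_Y(j-1)-u(j))$, and $\Phi$ changes in expectation by
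$$\frac1m\sum_{j=1}^m\Pr[\lfloor X\rfloor=j-1]\big(\varphi_Y(j-1)-u(j)\big)=\frac{g(Y)-\tau}m\ge\frac{\gamma^2v}m.$$
The best replacement gains at least this much.

Every block has at most $K$ items, so $u(j)-u(0)\le jv$ and $0\le\Phi\le v$. Hence at most $m/\gamma^2\le3rD^3=J-1$ candidate blocks are filled. ∎

Each sieve has an address, consisting of the sizes, version numbers and index sets on the path that leads to it. Let $s$ be the number of possible addresses, which depends only on $r$ and $D$. Set
$$\delta=\frac\alpha{s+1},\qquad\eta=\frac{(\delta/2)^{D^2}}\Lambda,\qquad B=\Big\lceil\frac{2Jq\Lambda\ln(4/\delta)}\eta\Big\rceil.$$

**Lemma 5.** *Properties (a) and (b) hold with probability at least $1-\alpha^K$.*

*Proof.* All densities lie in $[1/\Lambda,\Lambda]$. Items are therefore early independently, each with probability at most $\Lambda\eta$. A union bound over subsets of $O$ shows that (a) fails with probability at most $2^K(\Lambda\eta)^{\gamma^2K}=\delta^K$.

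For (b), fix a level-$i$ address. Condition on a history up to time $i-1$ in which this sieve exists. At any moment, call an item of $V_i$ *pending* if it has not yet arrived and would pass the current test of the newest version. Divide $[i-1,i-1+\eta]$ into $2Jq$ equal slots. A slot is *bad* if more than $B$ items are pending at its start and none of them arrives during it.

Given the past, the outstanding time stamps are independent. Each pending item arrives in the next slot with probability at least $\eta/(2Jq\Lambda)$. So a slot is bad with conditional probability at most
$$\exp\big(-B\eta/(2Jq\Lambda)\big)\le\delta/4.$$

If an item that is pending at the start of a slot arrives during it, then an insertion into a candidate block occurs in that slot. Either this item is inserted, or an earlier insertion has changed the test. By Lemma 4, at most $Jq$ slots contain an insertion. If every slot starts with more than $B$ pending items, then at least $Jq$ slots are bad. This has probability at most
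$$\binom{2Jq}{Jq}(\delta/4)^{Jq}\le\delta^{Jq}\le\delta^K.$$

Otherwise, at some time $t\le i-1+\eta$ at most $B$ items are pending. We claim that the version which is newest at time $t$ covers regime $i$. Its buffer is empty at time $t$. Since $g$ is submodular, its test only becomes harder to pass as $Y$ grows. So at most $B$ items pass it between times $t$ and $i$, and all of them are stored.

Now let $e\in V_i$ be an item that is not early and passes the test with the final $Y$. It arrived after time $t$ and also passed the test on arrival. Hence $e\in P$, which proves the claim.

A union bound over (a) and all addresses gives failure probability at most $(s+1)\delta^K\le\alpha^K$. ∎

### B. Comparing the ratios

The recursion gives $p_r=p_0+2r+\sum_{j\le r}1/p_j$. Hence $p_j\ge2j$ and $p_r=2r+O(\log r)$ for both choices of $p_0$. Also,
$$\beta_r=\frac12+\frac1{4\bar p_r+2}\qquad\text{with}\qquad\bar p_r=r+\sqrt{r(r+1)}\in\big[2r+\sqrt2-1,\ 2r+\tfrac12\big].$$
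This gives the stated asymptotics of $\rho_r$, $\rho'_r$ and $\beta_r$.

For $p_0=0$ we have $1/p_1=\sqrt2-1$, and so
$$2r+\sqrt2-1\le p_r\le2r+\sqrt2-1+\tfrac12\ln r.$$
Consequently,
$$\beta_r-\rho_r=\frac{4(p_r-\bar p_r)}{(4p_r+2)(4\bar p_r+2)}\le\frac{2\ln r}{(8r+3)^2}.$$
The right side is below $0.002$ for $r\ge5$, and Table 2 covers $r\le4$.
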